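# Limits of the lattice approach to the Beta distribution: A sharp lower bound and applications

Claude

*Autonomous unpublished manuscript*

Braouezec and Cagnol proposed to view the two-parameter Beta distributions as a lattice under second-order stochastic dominance. We study how far this structure can be extended. Consider a smooth family that passes through the Beta distributions, has $d\ge3$ independent parameters, and whose score has a single limiting direction at the lower end of the support. We prove that every lattice containing such a family is infinite-dimensional. For small $\delta$, it contains $\exp(c/\delta)$ distributions at mutual Wasserstein distance at least $\delta$, which is the order attained by the set of *all* distributions on a compact interval. Moreover, no finite list of indices represents dominance on the family, whereas two suffice for the Beta distributions. This applies to the Kummer, Libby–Novick and McDonald families, and to the portfolios made of a Beta asset and a risk-free asset. The same conclusions hold, under a sign condition, whenever $d\ge\omega+2$, where $\omega$ is the dimension spanned by the limiting directions of the score. This threshold is optimal: for each $d\geq 2$, we construct an exponential family with $d=\omega+1$ that contains the Beta distributions and is a distributive lattice.

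# 1 | INTRODUCTION

Two risks can be ranked by second-order stochastic dominance (SSD) only when all risk-averse decision-makers agree on them. When they disagree, one may look for the best distribution that both risks dominate and for the worst one that dominates both. A set of distributions in which these two objects always exist is a lattice. The set of all distributions on $[0,1]$ has this property (see [2] and [3]), but it is very large. Models used in practice have only a few parameters.

In [1], Braouezec and Cagnol develop a lattice approach to one such model, the Beta distribution. They show in particular that, at a given mean, the variance alone decides dominance. They also point out that two parameters are too few to vary the skewness at a given mean and variance. Furthermore, their portfolio problem involves a third parameter, the fraction of wealth invested in the risky asset. Does the lattice survive a third parameter? If it does not, can it be restored by adding a fourth or a fifth one, or by adding degenerate distributions on the boundary?

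**Aim of the paper.** We seek a lower bound on the size of any lattice that contains a smooth extension of the Beta family. We make no assumption on the lattice itself. Its members need not have densities, and its joins and meets need not agree with those taken among all distributions.

**Contribution of the paper.** The answer depends on the behavior of the score (the gradient of the log-density with respect to the parameters) near the worst outcome. We call a family *tame* if the direction of the score has a limit there.

For a smooth tame extension with at least three independent parameters, Theorem 2 shows that any lattice containing it is locally universal. There is an interval on which the lattice reproduces, at any finite number of points, every small mean-preserving perturbation of the Beta distribution. No finite number of parameters can describe such a lattice, and its metric entropy is at least of the same order as that of all distributions on $[0,1]$. Theorem 3 shows that the number of indices needed to express dominance jumps from two to infinity.

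Tameness cannot simply be dropped. Theorem 1 constructs lattices with any number of parameters that contain the Beta family. Their scores oscillate near zero, and Theorem 2 shows that the number of independent directions between which they oscillate cannot be reduced.

**Related literature.** Crossing criteria for SSD go back at least to Hanoch and Levy [4], and Whitt [5] studies unimodal density ratios. The sufficiency part of Theorem 1 uses these ideas. For the Beta family it is contained in [6, Lemmas 3 and 6], and we claim no novelty for that case. The papers [7], [8] and [9] compare members of parametric families, the last one through their scores. All these results concern pairs of distributions. We know of no earlier lower bound on the lattices that contain such a family.

The closest earlier work is in the theory of vector lattices. Polyrakis [10], [11] shows that finitely many positive continuous functions lie in a finite-dimensional lattice-subspace exactly when an associated curve has a polytope as its closed convex hull. He also uses the vanishing of the derivative of the curve at the vertices. Our Lemmas 1 and 2 are in this spirit. His results do not apply here, since neither the family nor the lattice is a vector space, and they give no entropy bound. The device of enclosing a function between two tangent members of a three-parameter family is borrowed from the proof of Korovkin's theorem [12]. Theorem 3 uses the standard examples of Dushnik and Miller [13]. An infinite order dimension was obtained for the post-processing order of measurements in [14].

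**Organization of the paper.** Section 2 fixes the notations. Section 3 constructs finite-dimensional lattices, and Section 4 gives the lower bounds. Section 5 applies them to classical families and to portfolios. The hypotheses are checked for these families in Appendix A, and the longer proofs are in Appendix B.

# 2 | NOTATIONS, DEFINITIONS AND PRELIMINARY RESULTS

All distributions are on $\mathbb R$, have a finite mean, and are identified with their distribution functions. For $X$ with distribution $F$, let

$$Y_F(x)=\int_{-\infty}^xF(t)\,dt=\mathbb E(x-X)_+ .$$

We write $F\preccurlyeq G$ when $G$ dominates $F$ at the second order, that is, when $Y_G\le Y_F$ on $\mathbb R$. A set $\mathcal L$ of distributions is a *lattice* if any two of its elements have a least upper bound and a greatest lower bound in $(\mathcal L,\preccurlyeq)$.

We measure the size of a set with the Wasserstein distance $d_W(F,G)=\int|F-G|$. Note that $|Y_F(x)-Y_G(x)|\le d_W(F,G)$ for every $x$. Let $N(\mathcal L,\delta)$ be the supremum of the number of elements of $\mathcal L$ whose mutual distances are at least $\delta$.

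A set is *finitely parametrized* if, for some $k$, it is covered by countably many Lipschitz images of subsets of $\mathbb R^k$. Its Hausdorff dimension is then at most $k$. Adding all Dirac masses and all two-point distributions preserves this property.

Finally, real-valued functions $I_1,\dots,I_k$ on a set $\mathcal F$, called indices, *represent* dominance on $\mathcal F$ if, for all $F,G\in\mathcal F$,

$$F\preccurlyeq G\iff I_j(F)\le I_j(G)\ \text{ for } j=1,\dots,k. \tag{1}$$

No regularity is required of the indices. The following known facts serve as a benchmark.

**Proposition 1** *The set $\mathcal P$ of all distributions on a compact interval is a lattice, and $N(\mathcal P,\delta)\le\exp(C/\delta)$ for some $C$ and all $\delta\in(0,1]$.*

**Proof.** See Appendix B.

# 3 | ELEMENTARY THEORY: LATTICES THAT CONTAIN THE BETA DISTRIBUTIONS

The parameter $\alpha$ of the Beta distribution governs the decay of the density at zero. We replace it by $n$ parameters, which take turns in governing this decay. For $n\ge1$, $i=1,\dots,n$ and $s\ge0$, let $\ell(s)=\log(3+s)$ and

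$$g_i(s)=\ell(s)\cos\Big(\log \ell(s)-\frac{2\pi i}{n}\Big),\qquad w_i=\frac{e^{g_i}}{\sum_je^{g_j}},\qquad A_i(s)=\int_0^sw_i(t)\,dt .$$

Let $\mathcal E_n$ be the exponential family with densities

$$f_{\alpha,\beta}(x)\propto x^{-1}(1-x)^{\beta-1}\exp\Big(-\sum_{i=1}^n\alpha_iA_i(-\log x)\Big),\qquad x\in(0,1), \tag{2}$$

where $\alpha\in(0,\infty)^n$ and $\beta>0$. These densities are real-analytic on $(0,1)$. Since $\sum_iA_i(s)=s$, the exponential factor lies between $x^{\max\alpha_i}$ and $x^{\min\alpha_i}$. Thus (2) is integrable, and it is a Beta density when the $\alpha_i$ are equal. In particular, $\mathcal E_1$ is the Beta family. Let $m(\alpha,\beta)$ denote the mean.

**Theorem 1** *The map $F_{\alpha,\beta}\mapsto(\alpha_1,\dots,\alpha_n,m(\alpha,\beta))$ is an order isomorphism from $(\mathcal E_n,\preccurlyeq)$ onto $(0,\infty)^n\times(0,1)$ with the coordinatewise order. Hence $\mathcal E_n$ is a distributive lattice with $n+1$ parameters, and the Beta family is a sublattice of it.*

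**Proof.** See Appendix B.

The case $n=1$ makes the lattice operations explicit in the interior of the mean-variance dome of [1]. Dominance is represented by the mean $M$ and by $\alpha=M^2(1-M)/V-M$, where $V$ is the variance. The join takes the larger value of each index, and the meet takes the smaller one.

For $n\ge2$, the construction relies on an endless oscillation near zero. We now show that such an oscillation is unavoidable.

# 4 | ADVANCED THEORY: THE LOWER BOUND

## 4.1 | Smooth extensions and their tail rank

Let $\Theta\subset\mathbb R^d$ be an open neighborhood of a point $\theta_0$. Let $\mathcal F=\{F_\theta:\theta\in\Theta\}$ be a family with densities $f_\theta$ on $\mathbb R$ and means $m(\theta)$. We write $Y_\theta$ for $Y_{F_\theta}$, $\nabla$ for the gradient in $\theta$, and $e_1,\dots,e_d$ for the canonical basis. The support may depend on $\theta$.

**(H1)** For each $x$, the map $\theta\mapsto f_\theta(x)$ is $C^1$, and $f_\theta+|\nabla f_\theta|\le H$ for a function $H$ with $\int(1+|x|)H(x)\,dx<\infty$. The set $\{f_{\theta_0}>0\}$ is an interval $(a,b)$, possibly unbounded, and $f$ and $\nabla f$ are continuous on $\Theta\times(a,b)$. The scores $S_j=\partial_{\theta_j}\log f_\theta|_{\theta=\theta_0}$, $j=1,\dots,d$, are linearly independent on $(a,b)$.

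**(H2)** The score $S_1$ is strictly increasing, and each non-trivial linear combination of $S_1$ and $S_2$ has at most two zeros in $(a,b)$.

Hypothesis (H2) holds as soon as $F_\theta$ is the Beta distribution with parameters $(\theta_1,\theta_2)$ when the other coordinates are those of $\theta_0$. Indeed, up to additive constants, $S_1=\log x$ and $S_2=\log(1-x)$, and the derivative of a non-trivial combination vanishes at most once. The same argument applies to the Gamma distribution, with $\log x$ and $x$.

Let $\Omega$ be the set of all limits of sequences

$$-\frac{\nabla f_{\theta_n}(x_n)}{|\nabla f_{\theta_n}(x_n)|},\qquad \theta_n\to\theta_0,\quad \limsup x_n\le a,\quad\nabla f_{\theta_n}(x_n)\ne0 .$$

This set is compact. It is non-empty because $S_1$, which is strictly increasing with mean zero, is negative near $a$. We call $\omega=\dim\operatorname{span}\Omega$ the *tail rank*.

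**(H3)** Every $u\in\Omega$ has $u_1\ge0$, and there is a vector $v$ such that $v\cdot u>0$ for all $u\in\Omega$.

The family is *tame* if $\Omega$ is a single point $u$. In that case $\omega=1$ and (H3) is automatic: take $v=u$, and let $x\downarrow a$ at $\theta=\theta_0$ to see that $u_1\ge0$.

## 4.2 | A direction of improvement with a single contact point

For $k\in\mathbb R^d$, the first-order gain obtained by moving in the direction $k$ is

$$\varphi_k(\theta,x)=-k\cdot\nabla Y_\theta(x)=-\int_{-\infty}^x(x-t)\,k\cdot\nabla f_\theta(t)\,dt=\int_{\mathbb R}\min(t,x)\,k\cdot\nabla f_\theta(t)\,dt. \tag{3}$$

The last equality uses $\int\nabla f_\theta=0$. We set $\varphi_k(\theta,\infty)=k\cdot\nabla m(\theta)$. By dominated convergence, $\varphi$ is jointly continuous in $(k,\theta,x)$ for $x\in(-\infty,\infty]$. For $x\in(a,b)$, so are $\partial_x\varphi_k$ and $\partial_x^2\varphi_k=-k\cdot\nabla f_\theta$.

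We write $\varphi_k(x)$ for $\varphi_k(\theta_0,x)$, and $\varphi_1,\varphi_2$ for $\varphi_{e_1},\varphi_{e_2}$. Outside $(a,b)$, the map $\theta\mapsto f_\theta(x)$ has a minimum at $\theta_0$, so its gradient vanishes there. Hence $\varphi_k$ is constant on $[b,\infty]$.

**Lemma 1** *Assume (H1) and (H2).*

*(i) $\varphi_1>0$ on $(a,\infty]$.*

*(ii) $\varphi_1\varphi_2'-\varphi_2\varphi_1'$ does not vanish on $(a,b)$.*

*(iii) Let $k_0\cdot u>0$ for all $u\in\Omega$. There is $a'\in(a,b)$ such that, for $(k,\theta)$ near $(k_0,\theta_0)$, we have $\varphi_k(\theta,\cdot)\ge0$ on $(-\infty,a']$ and $\varphi_k(\theta_0,\cdot)>0$ on $(a,a']$.*

**Lemma 2** *Assume (H1)–(H3) and $d\ge\omega+2$. There are $h\in\mathbb R^d$ and $x_0\in(a,b)$ such that $h\cdot u>0$ for all $u\in\Omega$ and*

$$\varphi_h(x_0)=\varphi_h'(x_0)=0,\qquad\varphi_h''(x_0)>0,\qquad\varphi_h>0\ \text{ on }(a,\infty]\setminus\{x_0\}.$$

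**Proof.** See Appendix B for both lemmas.

The lower tail constrains $\omega$ directions and the mean constrains one more. When a further direction is available, dominance can also fail at an intermediate outcome $x_0$. By Lemma 1 (ii), the two Beta parameters can then move this outcome continuously, which creates a continuum of binding constraints. The next subsection turns this first-order picture into an exact statement.

## 4.3 | The size of a lattice that contains the family

Let $J\subset(a,b)$ be a compact interval with non-empty interior, and let $0<\varepsilon<\min_Jf_{\theta_0}$. We denote by $\mathcal G(J,\varepsilon)$ the set of distributions with density $f_{\theta_0}+q$, where $q$ is continuous, vanishes outside $J$, and satisfies

$$|q|\le\varepsilon,\qquad\int q(x)\,dx=\int x\,q(x)\,dx=0 .$$

**Proposition 2** *Assume (H1)–(H3) and $d\ge\omega+2$. There are $J$ and $\varepsilon$ with the following property. For each $G\in\mathcal G(J,\varepsilon)$ and each $z\in J$, there are $F_z^-,F_z^+\in\mathcal F$ such that*

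$$F_z^-\preccurlyeq G\preccurlyeq F_z^+,\qquad Y_{F_z^\pm}(z)=Y_G(z),\qquad F_z^\pm(z)=G(z).$$

**Proof.** See Appendix B.

We can now state the main result.

**Theorem 2** *Assume (H1)–(H3) and $d\ge\omega+2$. For a tame family, this amounts to (H1), (H2) and $d\ge3$. There are $J$, $\varepsilon$ and $c,\delta_0>0$ such that every lattice $\mathcal L\supset\mathcal F$ has the following properties.*

*(i) For each $G\in\mathcal G(J,\varepsilon)$ and each finite set $Z\subset J$, some $F\in\mathcal L$ satisfies $F=G$ and $Y_F=Y_G$ on $Z$. If $\mathcal L$ is closed under weak convergence, some $F\in\mathcal L$ equals $G$ on the whole interior of $J$.*

*(ii) $\mathcal L$ has infinite Hausdorff dimension. In particular, it is not finitely parametrized.*

*(iii) $N(\mathcal L,\delta)\ge\exp(c/\delta)$ for all $\delta\in(0,\delta_0)$.*

The first assertion of (i) follows quickly from Proposition 2. Let $F$ be the join in $\mathcal L$ of the $F_z^-$, $z\in Z$. Each $F_z^+$ dominates $G$, hence it dominates all the $F_{z'}^-$, hence it dominates $F$. Thus

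$$Y_{F_z^+}\le Y_F\le Y_{F_z^-}\qquad\text{for all } z\in Z. \tag{4}$$

At $z$, the two outer functions have the same value $Y_G(z)$ and the same derivative $G(z)$. The right derivative of $Y_F$ is $F$, so $Y_F(z)=Y_G(z)$ and $F(z)=G(z)$. The other assertions are proved in Appendix B. Only the existence of joins is used, and the existence of meets would do equally well.

## 4.4 | No finite list of indices

**Theorem 3** *Assume (H1)–(H3) and $d\ge\omega+2$. For each $n$, there are $P_1,\dots,P_n,Q_1,\dots,Q_n\in\mathcal F$ such that $P_i\preccurlyeq Q_j$ if and only if $i\ne j$. At least $n$ indices are needed to represent dominance on these $2n$ distributions. Consequently, no finite list of indices represents dominance on $\mathcal F$.*

**Proof.** See Appendix B.

In [1, Section 4.5], the authors doubt that dominance can be reduced to a comparison of three moments. Theorem 3 excludes every criterion of the form (1), whether the indices are moments or not.

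## 4.5 | Sharpness

*The rate.* If the members of $\mathcal F$ are supported by a common compact interval, the set of all distributions on that interval is a lattice containing $\mathcal F$. By Proposition 1, the bound of Theorem 2 (iii) is then optimal up to the value of $c$.

*The threshold.* It is attained by the lattices of Section 3.

**Proposition 3** *Near any Beta distribution, and after a linear change of parameters, $\mathcal E_n$ satisfies (H1)–(H3) with $d=n+1$ and $\omega=n$.*

**Proof.** See Appendix B.

**Corollary 1** *If a family satisfying (H1)–(H3) is contained in a finitely parametrized lattice, then $d\le\omega+1$. Equality occurs for every $d\ge2$.*

*The role of the Beta distribution.* Hypothesis (H2) cannot be removed. Let $p_1,\dots,p_d$ be the Lagrange polynomials of $d$ points of $(0,1)$, and let $\chi_j=x^2(1-x)^2p_j^2$. For $\theta$ in a small cube, consider the densities $1-\sum_j\theta_j\chi_j''$ on $(0,1)$. They satisfy (H1), and $\Omega$ is a single point since $\chi_j''(0)>0$. On $[0,1]$ we have $Y_\theta=x^2/2-\sum_j\theta_j\chi_j$. Evaluation at the $d$ points shows that dominance is the coordinatewise order on $\theta$, so this family is a lattice.

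# 5 | APPLICATIONS: GENERALIZED BETA DISTRIBUTIONS AND PORTFOLIO CHOICES

Let $X$ be a Beta random variable with free parameters $(\alpha,\beta)$, and let $\eta$ be a third parameter.

**Corollary 2** *None of the following families is a lattice or is contained in a finitely parametrized lattice. Every lattice $\mathcal L$ that contains one of them satisfies $N(\mathcal L,\delta)\ge\exp(c/\delta)$ for small $\delta$, where $c>0$ depends only on the family. On none of them is dominance represented by finitely many indices.*

1. *The densities proportional to $x^{\alpha-1}(1-x)^{\beta-1}e^{\eta T(x)}$, for any fixed bounded, continuous, non-constant $T$ on $(0,1)$. The choice $T(x)=-x$ gives the Kummer Beta family.*
2. *The Libby–Novick densities [15], proportional to $x^{\alpha-1}(1-x)^{\beta-1}(1+\eta x)^{-\alpha-\beta}$, with $\eta>-1$.*
3. *The McDonald distributions [16], that is, the laws of $X^{1/\eta}$, with $\eta>0$.*
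4. *The laws of $X+\eta$, and likewise the laws of $\eta X$ with $\eta>0$.*
5. *For fixed $W_0>0$ and $r$, the laws of $W_0(1+r+\gamma(X-r))$, with $\gamma\in[0,1]$.*
6. *The generalized Gamma densities on $(0,\infty)$, proportional to $x^{\alpha-1}\exp(-(x/\sigma)^\eta)$, with $\alpha,\sigma,\eta>0$.*

**Proof.** See Appendix A.

Item 5 is the set of final wealths in the portfolio problem of [1, Section 5]. Two numbers decide whether all risk-averse investors prefer one Beta asset to another. Once each asset can be combined with the risk-free one, no criterion of the form (1) ranks the resulting portfolios.

An investor who hesitates between finitely many Beta models can also replace them by the best Beta model that they all dominate. This is a parametric version of the model aggregation studied in [17]. No finitely parametrized model that contains the portfolios allows this operation for all its finite subsets.

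Item 6 bears on the extension to the Gamma and Weibull distributions suggested at the end of [1]. The usual three-parameter family that contains both lies in no finitely parametrized lattice.

# 6 | CONCLUSION

Among smooth tame extensions of the Beta family, the lattice property stops at two parameters. Restoring it after a third one requires a set whose metric entropy has the order of that of all distributions on an interval. Without tameness, and under (H1)–(H3), a lattice with $d$ parameters requires a score that oscillates between at least $d-1$ independent directions, and this number is attained.

Two questions are left open. We have not determined which families with $d\le\omega+1$ are lattices. We have also not treated extensions with atoms, such as the zero-inflated Beta distribution, since they do not satisfy (H1).

# A | BACKGROUND ON THE FAMILIES OF SECTION 5

Each family is locally Lipschitz in its parameters, hence finitely parametrized. This follows from the bound $d_W(F,G)\le\int|x|\,|f-g|\,dx$ for densities $f$ and $g$, combined in items 4 and 5 with the coupling of two affine images of the same $X$. By Theorems 2 and 3, it remains to find one point $\theta_0$ near which the family is tame and satisfies (H1). Hypothesis (H2) was checked in Section 4.1.

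**Items 1 to 3.** Take $\alpha=\beta=3$, with $\eta=0$ in items 1 and 2 and $\eta=1$ in item 3. Near this point,

$$f_\theta(x)=x^{p(\theta)-1}(1-x)^{\beta-1}e^{R_\theta(x)},$$

where $R_\theta$ and $\nabla R_\theta$ are continuous and uniformly bounded. In items 1 and 2, $p=\alpha$. In item 3, $p=\alpha\eta$ and, up to a term that does not depend on $x$, $R_\theta=(\beta-1)\log\frac{1-x^\eta}{1-x}$. This gives the regularity and the domination in (H1).

As $x\to0$, we have $-\nabla\log f_\theta(x)=|\log x|\,\nabla p(\theta)+O(1)$ uniformly in $\theta$. Since $\nabla p(\theta_0)\neq0$, the family is tame.

Modulo $1$ and $\log x$, the score $S_3$ is a non-zero multiple of $T(x)$, $x$ and $x\log x/(1-x)$ respectively. A bounded non-constant function is not a combination of $1$, $\log x$ and $\log(1-x)$. Hence the scores are independent.

**Items 4 and 5.** Fix $(\mu,\nu)\ne(0,0)$ and consider $X+\eta(\mu+\nu X)$ near $(\alpha,\beta,\eta)=(3,3,0)$. The densities have a common bounded support. Since $\alpha,\beta>2$, they are $C^1$ in $(\theta,x)$ with bounded derivatives. With $y=(x-\eta\mu)/(1+\eta\nu)$, the gradient $\nabla f_\theta(x)$ vanishes unless $y\in(0,1)$, and then

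$$\partial_\eta\log f_\theta(x)=-\frac{1}{1+\eta\nu}\left[\nu+(\mu+\nu y)\Big(\frac{\alpha-1}{y}-\frac{\beta-1}{1-y}\Big)\right].$$

If $\mu\ne0$, the pole at $y=0$ dominates the other two scores and $\Omega=\{\operatorname{sign}(\mu)\,e_3\}$. If $\mu=0$, this score is bounded near $y=0$, so $\Omega=\{e_1\}$, and it has a pole at $y=1$. In both cases the pole makes $S_3$ independent of $S_1$ and $S_2$.

Item 4 corresponds to $(\mu,\nu)=(1,0)$ and $(0,1)$. In item 5, a fixed increasing affine map sends the wealth to $r+2\gamma(X-r)$. Such a map preserves dominance and multiplies $d_W$ by a constant. We are then in the case $(\mu,\nu)=(-r,1)$, with $\eta=2\gamma-1$.

**Item 6.** Take $(\alpha,\sigma,\eta)=(3,1,1)$. Near this point, $f_\theta+|\nabla f_\theta|\le Ce^{-\sqrt x}$. Up to additive constants, the scores are $\log x$, $x$ and $-x\log x$, which are independent. Near $x=0$, the derivatives of $\log f_\theta$ in $\sigma$ and $\eta$ are uniformly bounded. Hence $\Omega=\{e_1\}$. □

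# B | TECHNICAL PROOFS

**Proof of Proposition 1 —** We may take the interval to be $[0,1]$. The functions $Y_F$ are the convex functions that vanish on $(-\infty,0]$ and have slope one on $[1,\infty)$. They lie between $(x-1)_+$ and $x_+$, both of which belong to the class, and the class is stable under pointwise suprema. It is therefore a complete lattice.

Round $F(j/n)$ down to a multiple $q_j$ of $1/n$, for $j=0,\dots,n$. There are at most $\binom{2n}{n}\le4^n$ such non-decreasing sequences, since $q_n=1$. Two distributions with the same sequence are at distance at most $\frac1n\sum_{j<n}(q_{j+1}-q_j+\frac1n)\le\frac2n$. Take $n=\lfloor2/\delta\rfloor+1$. □

**Proof of Theorem 1 —** Let $F$ and $\tilde F$ have parameters $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$, and means $m$ and $\tilde m$.

*Sufficiency.* We have $|g_i'|\le\sqrt2/3<1/2$, so $(\log w_i)'=g_i'-\sum_jw_jg_j'>-1$. Thus $e^sw_i(s)$ increases with $s$, which means that $w_i(-\log x)/x$ decreases with $x$. Assume that $\tilde\alpha_i\ge\alpha_i$ for all $i$ and that $\tilde m\ge m$. Then

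$$(1-x)\,\frac{d}{dx}\log\frac{\tilde f(x)}{f(x)}=\sum_i(\tilde\alpha_i-\alpha_i)\,(1-x)\,\frac{w_i(-\log x)}{x}-(\tilde\beta-\beta)$$

is non-increasing. The ratio $\tilde f/f$ is therefore unimodal, and $\{\tilde f>f\}$ is an interval. Since $\tilde F-F$ vanishes at $0$ and $1$, it is first non-positive and then non-negative. Hence $Y_{\tilde F}-Y_F$ is first non-increasing and then non-decreasing. It equals $0$ at $0$ and $m-\tilde m\le0$ on $[1,\infty)$. Thus $F\preccurlyeq\tilde F$.

*Necessity.* If $F\preccurlyeq\tilde F$, evaluation at $x=1$ gives $m\le\tilde m$. Fix $i$ and define $s_k\to\infty$ by $\log\ell(s_k)=2\pi k+2\pi i/n$. For $s\in[s_k/\ell(s_k),s_k]$, we have

$$\ell(s_k)-\log\ell(s_k)\le\ell(s)\le\ell(s_k).$$

So $\log\ell(s)-\log\ell(s_k)\to0$ uniformly on these intervals. For $j\ne i$, it follows that $g_i-g_j\to\infty$ uniformly there, so that $w_i\to1$. Consequently,

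$$A_i(s_k)/s_k\to1,\qquad A_j(s_k)/s_k\to0\quad(j\ne i). \tag{5}$$

Let $A=\sum_j\alpha_jA_j$, so that $\min_j\alpha_j\le A'\le\max_j\alpha_j$. Up to a constant factor, $F(e^{-s})$ equals $\int_s^\infty(1-e^{-t})^{\beta-1}e^{-A(t)}dt$. Hence $\log F(e^{-s})=-A(s)+O(1)$ as $s\to\infty$. Since $\frac x2F(\frac x2)\le Y_F(x)\le xF(x)$, we obtain $\log Y_F(e^{-s})=-s-A(s)+O(1)$. By (5),

$$1+\alpha_i=-\lim_{k\to\infty}\frac{\log Y_F(e^{-s_k})}{s_k}.$$

Therefore $Y_{\tilde F}\le Y_F$ implies $\tilde\alpha_i\ge\alpha_i$. This formula also shows that $F$ determines $\alpha$.

*Bijectivity.* For fixed $\alpha$, we have $\partial_\beta m=\operatorname{Cov}(X,\log(1-X))<0$. As $\beta\to0$, the integral of the right-hand side of (2) diverges while its part over $(0,1-\delta)$ stays bounded, so $m\to1$. As $\beta\to\infty$, the mass of $[\delta,1]$ is at most a constant times $\big(\frac{1-\delta}{1-\delta/2}\big)^{\beta-1}$, so $m\to0$. Hence $\beta\mapsto m$ is a bijection from $(0,\infty)$ onto $(0,1)$. Finally, the Beta family corresponds to $\alpha_1=\dots=\alpha_n$, which defines a sublattice. □

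**Proof of Lemma 1 —** *(i)* Let $t_0$ be the zero of $S_1$. By (3),

$$\varphi_1(x)=\int_a^b\big(\min(t,x)-\min(t_0,x)\big)S_1(t)f_{\theta_0}(t)\,dt.$$

The integrand is non-negative, and it is positive for $t<\min(t_0,x)$.

*(ii)* Otherwise, some non-trivial combination of $\varphi_1$ and $\varphi_2$ vanishes together with its derivative at a point $z\in(a,b)$. Let $S$ be the same combination of $S_1$ and $S_2$. By (3), $\int_a^zp\,Sf_{\theta_0}=0$ for every affine function $p$.

If $S$ had at most one zero in $(a,z)$, some affine $p$ would make $pS$ positive on $(a,z)$ outside at most one point, which is impossible. So $S$ has two zeros in $(a,z)$. Moreover, $\int_z^bSf_{\theta_0}=-\int_a^zSf_{\theta_0}=0$, so $S$ has a third zero in $(z,b)$. This contradicts (H2).

*(iii)* We claim that, for some $a'>a$ and all $(k,\theta)$ near $(k_0,\theta_0)$, we have $k\cdot\nabla f_\theta(x)<0$ whenever $x\le a'$ and $\nabla f_\theta(x)\ne0$. If not, a sequence of counterexamples has a subsequence that yields $u\in\Omega$ with $k_0\cdot u\le0$. The claim and (3) give the weak inequality. The strict one follows because $\nabla f_{\theta_0}$ does not vanish on $(a,t_0)$. □

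**Proof of Lemma 2 —** Take $v$ from (H3). Adding a positive multiple of $e_1$ to $v$ preserves $v\cdot u>0$ on $\Omega$. By Lemma 1 (i), we may thus assume that $\varphi_v(\infty)>0$.

Since $d\ge\omega+2$, some $k\ne0$ is orthogonal to $\Omega$ and to $\nabla m(\theta_0)$. The scores are independent, so $\varphi_k''$ is not identically zero on $(a,b)$. After changing the sign of $k$ if necessary, $\varphi_k(x_*)<0$ for some $x_*\in(a,b)$. For small $\eta>0$, the vector $k_0=k+\eta v$ satisfies

$$k_0\cdot u>0\ \text{ on }\Omega,\qquad\varphi_{k_0}(\infty)>0,\qquad\varphi_{k_0}(x_*)<0 .$$

By Lemma 1 (iii) and continuity, there are $a<a'<x_*<b'<b$ and $\lambda_0>0$ such that the following holds for $|\lambda|<\lambda_0$. We have $(k_0+\lambda e_2)\cdot u>0$ on $\Omega$, and the function $\varphi_{k_0}+\lambda\varphi_2$ is positive on $(a,a']\cup[b',\infty]$ and negative at $x_*$.

Let $\psi=\varphi_{k_0}/\varphi_1$ and $\rho=\varphi_2/\varphi_1$. These functions are $C^2$ on $(a,b)$, and $\rho'$ does not vanish by Lemma 1 (ii). For $|\lambda|<\lambda_0$, the minimum

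$$M(\lambda)=\min_{[a',b']}(\psi+\lambda\rho)$$

is negative and is attained only in $(a',b')$. The function $M$ is concave, and $\rho(x)$ is a supergradient of $M$ at $\lambda$ for each minimizer $x$. Since $\rho$ is injective, the minimizer is unique for all but countably many $\lambda$.

The function $\Lambda=-\psi'/\rho'$ is $C^1$. By Sard's theorem in dimension one, its critical values form a null set. Choose $\lambda\in(-\lambda_0,\lambda_0)$ outside this set and such that the minimizer $x_0$ is unique. From $(\psi+\lambda\rho)'=\rho'\cdot(\lambda-\Lambda)$, we get $\Lambda(x_0)=\lambda$ and

$$(\psi+\lambda\rho)''(x_0)=-\rho'(x_0)\Lambda'(x_0)\ne0.$$

This second derivative is positive, because $x_0$ is a minimizer.

Let $h=k_0+\lambda e_2-M(\lambda)e_1$. On $(a,b)$ we have $\varphi_h=\varphi_1\cdot(\psi+\lambda\rho-M(\lambda))$, which gives the required properties on $[a',b']$. Since $-M(\lambda)>0$, the function $\varphi_h$ is positive on $(a,a']\cup[b',\infty]$. For the same reason, and because $u_1\ge0$, we have $h\cdot u>0$ on $\Omega$. □

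**Proof of Proposition 2 —** *First step: uniform estimates.* Take $h$ and $x_0$ from Lemma 2. There are a compact interval $K\subset(a,b)$ with $x_0$ in its interior, a number $\kappa>0$, and open balls $U$ and $\Theta'$ centered at $h$ and $\theta_0$, such that for $k\in U$ and $\theta\in\Theta'$,

$$\partial_x^2\varphi_k(\theta,\cdot)\ge2\kappa\ \text{ on }K,\qquad\varphi_{e_1}(\theta,\cdot)>0\ \text{ on }K,\qquad\varphi_k(\theta,\cdot)\ge0\ \text{ outside }K. \tag{6}$$

The first two properties follow from continuity. The third follows from Lemma 1 (iii) on some $(-\infty,a']$. On the compact set $[a',\infty]\setminus\operatorname{int}K$, it follows from continuity and $\varphi_h>0$.

Let $\tau>0$ be such that $\theta_0+tk\in\Theta'$ for $k\in U$ and $|t|\le\tau$. Define

$$D(t,k,x)=\int_0^1\varphi_k(\theta_0+\sigma tk,x)\,d\sigma,\qquad\text{so that}\qquad Y_{\theta_0+tk}=Y_{\theta_0}-t\,D(t,k,\cdot). \tag{7}$$

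By (6), $\partial_x^2D\ge2\kappa$ on $K$ and $D\ge0$ outside $K$.

*Second step: choice of $J$ and $\varepsilon$.* For $\xi\in\mathbb R^2$, let $k(\xi)=h+\xi_1e_1+\xi_2e_2$ and

$$\Phi(t,\xi,z)=\big(D,\partial_xD\big)(t,k(\xi),z).$$

Fix $R>0$ such that $k(\xi)\in U$ for $|\xi|\le R$. We have $\Phi(0,\xi,x_0)=B\xi$, where $B$ is the matrix with columns $(\varphi_j(x_0),\varphi_j'(x_0))$, $j=1,2$. It is invertible by Lemma 1 (ii). By uniform continuity, we can decrease $\tau$ and choose a compact interval $J\subset K$ around $x_0$ such that

$$|B^{-1}\Phi(t,\xi,z)-\xi|\le R/2\qquad\text{for }|t|\le\tau,\ |\xi|\le R,\ z\in J. \tag{8}$$

For $G\in\mathcal G(J,\varepsilon)$, let $\Delta=Y_{\theta_0}-Y_G$. The two moment conditions on $q$ make $\Delta$ vanish outside $J$, and $|\Delta''|\le\varepsilon$. Hence $|\Delta'|\le\varepsilon|J|$ and $|\Delta|\le\varepsilon|J|^2$. Choose $\varepsilon\le\kappa\tau$ so small that, for all such $G$ and all $z\in J$,

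$$|B^{-1}(\Delta(z),\Delta'(z))|\le R\tau/2. \tag{9}$$

*Third step: tangency.* Fix $G$, $z\in J$ and $t=\pm\tau$. By (8) and (9), the continuous map

$$\xi\mapsto\xi-B^{-1}\Phi(t,\xi,z)+t^{-1}B^{-1}(\Delta(z),\Delta'(z))$$

sends the disc $\{|\xi|\le R\}$ into itself. By Brouwer's theorem, it has a fixed point $\xi$. Let $k=k(\xi)$ and $E=D(t,k,\cdot)-\Delta/t$. Then $E(z)=E'(z)=0$, and $E''\ge\kappa$ on $K$. Therefore

$$E(x)\ge\frac\kappa2(x-z)^2\ \text{ on }K,\qquad E=D(t,k,\cdot)\ge0\ \text{ outside }K. \tag{10}$$

By (7), $Y_G-Y_{\theta_0+tk}=tE$. The distribution $F_{\theta_0+tk}$ is thus the required $F_z^+$ when $t=\tau$, and the required $F_z^-$ when $t=-\tau$. □

**Proof of Theorem 2 —** *(i)* The first assertion was proved in Section 4.3. For the second, fix $F_z^\pm$ for each $z\in J$. Take increasing finite sets $Z_n$ whose union is dense in $J$, and let $F_n\in\mathcal L$ be the corresponding joins. Applying (4) with a fixed $z\in Z_1$ bounds from above both $Y_{F_n}(0)$ and the mean of $F_n$. Since $\mathbb E|X|=\mathbb EX+2\,\mathbb E(-X)_+$, the first absolute moments are bounded. A subsequence therefore converges weakly to a distribution with finite mean, which belongs to $\mathcal L$. By monotonicity and the continuity of $G$, this limit equals $G$ in the interior of $J$.

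*(ii)* Take distinct points $z_1,\dots,z_n$ in the interior of $J$. Take smooth functions $\chi_i$ supported in $J$, with $\chi_i(z_i)=1$ and $\chi_i(z_j)=0$ for $j\neq i$. For all small $y\in\mathbb R^n$, the function $Y_{\theta_0}+\sum_iy_i\chi_i$ equals $Y_G$ for some $G\in\mathcal G(J,\varepsilon)$. By (i), the Lipschitz map $F\mapsto(Y_F(z_1),\dots,Y_F(z_n))$ sends $\mathcal L$ onto a set with non-empty interior in $\mathbb R^n$. The Hausdorff dimension of $\mathcal L$ is thus at least $n$, for every $n$.

*(iii)* Fix a smooth non-zero function $\chi$ supported in $(0,1)$, with $|\chi''|\le1$. Split $J$ into $n$ intervals of length $l=|J|/n$, with left endpoints $x_1,\dots,x_n$. For $\sigma\in\{0,1\}^n$, define $G_\sigma\in\mathcal G(J,\varepsilon)$ by

$$Y_{G_\sigma}(x)=Y_{\theta_0}(x)+\varepsilon l^2\sum_i\sigma_i\,\chi\Big(\frac{x-x_i}{l}\Big).$$

If $\sigma$ and $\sigma'$ differ in $j$ coordinates, then $\int_J|G_\sigma-G_{\sigma'}|=c_1j/n^2$, where $c_1=\varepsilon|J|^2\int|\chi'|$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ words. A greedy choice thus gives at least $e^{n/8}$ words that differ pairwise in at least $n/4$ coordinates (the Gilbert–Varshamov argument).

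Let $Z$ be a subdivision of $J$, endpoints included, with mesh at most $c_1/(16n)$. By (i), some $F_\sigma\in\mathcal L$ equals $G_\sigma$ on $Z$. Both functions are non-decreasing with values in $[0,1]$, so $\int_J|F_\sigma-G_\sigma|\le c_1/(16n)$. For two of the chosen words,

$$d_W(F_\sigma,F_{\sigma'})\ge\frac{c_1}{4n}-\frac{2c_1}{16n}=\frac{c_1}{8n}.$$

Taking $n=\lfloor c_1/(8\delta)\rfloor$ proves (iii), with $\delta_0=c_1/8$ and $c=c_1/128$. □

**Proof of Theorem 3 —** Apply the proof of Proposition 2 to $G=F_{\theta_0}$ and to distinct points $z_1,\dots,z_n\in J$. It gives parameters $\theta_i^\pm=\theta_0\pm\tau k_i^\pm$, with $k_i^\pm\in U$. For small $\eta>0$, let

$$P_i=F_{\theta_i^-+\eta e_1},\qquad Q_i=F_{\theta_i^+}.$$

Since $U$ is open, $k_i^--\eta e_1/\tau\in U$ for small $\eta$. By (6) and (7), we then have $Y_{P_i}\ge Y_{\theta_0}\ge Y_{Q_j}$ outside $K$, for all $i$ and $j$. On $K$, (10) gives

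$$Y_{\theta_i^-}(x)-Y_{\theta_j^+}(x)\ge\frac{\kappa\tau}{2}\big[(x-z_i)^2+(x-z_j)^2\big].$$

For $i\ne j$, the right-hand side is bounded away from zero, so $P_i\preccurlyeq Q_j$ for small $\eta$. On the other hand, the second property in (6) gives $Y_{P_i}(z_i)<Y_{\theta_i^-}(z_i)=Y_{Q_i}(z_i)$. Hence $P_i\preccurlyeq Q_i$ fails.

Now let some indices represent dominance on these distributions. For each $i$, one of them satisfies $I(P_i)>I(Q_i)$. If the same index served for $i$ and for $j\ne i$, we would have

$$I(P_i)>I(Q_i)\ge I(P_j)>I(Q_j)\ge I(P_i),$$

which is impossible. At least $n$ indices are therefore needed. □

# REFERENCES

[1] Y. Braouezec and J. Cagnol. A lattice approach to the Beta distribution induced by stochastic dominance: Theory and applications. arXiv:2104.01412, 2021.

[2] R. P. Kertz and U. Rösler. Complete lattices of probability measures with applications to martingale theory. In *Game Theory, Optimal Stopping, Probability and Statistics*, IMS, 2000.

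[3] A. Müller and M. Scarsini. Stochastic order relations and lattices of probability measures. *SIAM J. Optim.* 16, 2006.

[4] G. Hanoch and H. Levy. The efficiency analysis of choices involving risk. *Rev. Econ. Stud.* 36, 1969.

[5] W. Whitt. Uniform conditional variability ordering of probability distributions. *J. Appl. Probab.* 22, 1985.

[6] T. Lando, I. Arab and P. E. Oliveira. Second-order stochastic comparisons of order statistics. arXiv:2006.02302, 2020.

[7] Y. Yu. Stochastic ordering of exponential family distributions and their mixtures. arXiv:0909.4570, 2009.

[8] S. Portnoy, N. Torrado and J. J. P. Veerman. The bunching and monotonicity properties of families of probability distributions. arXiv:2406.02894, 2024.

[9] Z. Derbazi. Kernel characterisations of stochastic orders within parametric density families. arXiv:2605.18751, 2026.

[10] I. A. Polyrakis. Finite-dimensional lattice-subspaces of $C(\Omega)$ and curves of $\mathbb R^n$. *Trans. Amer. Math. Soc.* 348, 1996.

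[11] I. A. Polyrakis. Minimal lattice-subspaces. *Trans. Amer. Math. Soc.* 351, 4183–4203, 1999.

[12] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[13] B. Dushnik and E. W. Miller. Partially ordered sets. *Amer. J. Math.* 63, 1941.

[14] Y. Kuramochi. Infinite dimensionality of the post-processing order of measurements on a general state space. arXiv:2111.14129, 2021.

[15] D. L. Libby and M. R. Novick. Multivariate generalized beta distributions with applications to utility assessment. *J. Educ. Stat.* 7, 1982.

[16] J. B. McDonald. Some generalized functions for the size distribution of income. *Econometrica* 52, 1984.

[17] T. Mao, R. Wang and Q. Wu. Model aggregation for risk evaluation and robust optimization. arXiv:2201.06370, 2022.
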